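# When Is Substantive-Model-Compatible Imputation Compatible with the Cox Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

Substantive-model-compatible fully conditional specification (SMC-FCS) imputes each incomplete covariate from a working regression multiplied by the outcome likelihood. Each update is compatible with the Cox model by construction. We ask whether the stationary distribution is. For almost every regression coefficient, it is compatible if and only if the fitted working regressions are the conditionals of one joint law. Otherwise a bounded Cox factor can make it nearly singular to its target and can slow the sampler exponentially. The failure affects inference. We derive the limiting law of the pooled estimator when the incomplete covariates have no effect. For every positive fraction of incomplete subjects, there are two-covariate examples, with data missing completely at random and standard fitted working models, in which a nominal 5% test has limiting size one. Moving the accept–reject step outside the sweep removes these problems. The resulting sampler is exactly compatible, has cost proportional to the mixing time of the working chain, and gives tests of correct limiting size under this null however misspecified the working models are.

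## 1 Introduction

Consider a survival study that records a binary disease status and a bimodal biomarker. Neither affects survival, and both are missing completely at random for 30% of the patients. The analyst imputes the status by logistic regression and the biomarker by normal linear regression. Run without the outcome, these two regressions reproduce the mean and covariance of the covariates. The analyst then brings in the outcome through SMC-FCS and pools by Rubin's rules. We show that a nominal 5% test in such a study can have large-sample size 18%, and that the cause is the way the outcome enters the sampler.

SMC-FCS was introduced by Bartlett et al. (2015). It draws covariate $j$ from a density proportional to $q_jf$, where $q_j$ is a working regression on the other covariates and $f$ is the subject's outcome likelihood. Zhang and Li (2026) adapted it to Cox regression with a diverging number of covariates, using separately ridge-fitted normal, logistic and proportional-odds regressions. They proved that the inner chain has a stationary law, with a mixing bound exponential in the total number of missing cells. They interpret that law as compatible with the Cox model, and their inferential theorem assumes that the imputation is proper and congenial.

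Separately fitted regressions need not be the conditionals of a joint law (Arnold and Press, 1989; Heckerman et al., 2000). For ordinary chained equations, Liu et al. (2014), Hughes et al. (2014), Zhu and Raghunathan (2015) and Cai et al. (2023) give conditions for agreement with a joint model or for consistency. Bartlett et al. describe SMC-FCS as a possibly incompatible Gibbs sampler, and they do not expect consistency in general when the covariate models conflict.

These works leave a more basic possibility open. Conflicting regressions might simply define some compromise covariate law, to which SMC-FCS then applies Bayes' rule. The method would then inherit the guarantees of imputation from a joint model with a misspecified covariate law. To our knowledge, this possibility has not been examined.

We settle it and work out the consequences. First, we characterize exactly when the stationary law is compatible. Second, we give a sampler that uses the same working regressions and is always compatible. Third, we show that the worst-case distortion and mixing time of SMC-FCS are exponential in the mixing time of the working chain. Finally, we obtain the limiting size of the pooled test under either sampler.

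Several ingredients have precedents. Beesley and Taylor (2021) impute without the outcome and reweight stacked data sets by the likelihood. Our sampler has the same target but returns ordinary completed data sets. Its invariance rests on the classical induced-chain construction (Kac, 1947), used for Monte Carlo by Andral et al. (2024). Autoregressive limits for iterated imputation from a correct joint model appear in Wang and Robins (1998) and Nielsen (2000). The robustness of score tests to a wrong covariate model is familiar from measurement error (Tosteson and Tsiatis, 1988). The gap between response and covariance that drives our size formula is known in physics as a violation of the fluctuation–dissipation relation (Baiesi et al., 2009), and the factor of two in Section 5 resembles kinetic proofreading (Hopfield, 1974).

Section 2 fixes notation and reviews SMC-FCS. Section 3 describes the new sampler, Section 4 states the general results, and Section 5 works out examples with fitted models. Section 6 discusses limitations. Proofs are in the Appendix.

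## 2 Preamble

### 2.1 Setup and notation

Subject $i$ has covariates $X_i\in\mathbb R^p$, observation indicators $R_i\in\{0,1\}^p$, follow-up time $Y_i=\min(T_i,C_i)$ and event indicator $\Delta_i$. The cumulative hazard of $T_i$ is $\Lambda_0(t)\exp(X_i^\top\beta^0)$. Covariate $j$ takes values in $\mathcal S_j$, which is a finite set or an interval $[-K,K]$. Integrals over $\mathcal S_j$ use counting or Lebesgue measure. We write $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$, $a^{\otimes2}=aa^\top$ and $\operatorname{expit}(s)=1/(1+e^{-s})$.

Fix a subject with $d$ missing covariates, numbered $1,\dots,d$ in the order they are visited. Let $\mathcal X$ be the set of completions of the subject's covariate vector. At current parameters $(\beta,\Lambda)$, the Cox likelihood of a completion $x$ is proportional to

$$
f(x)=\exp\{\Delta\,x^\top\beta-u\,e^{x^\top\beta}\},\qquad u=\Lambda(Y).
$$

For a probability law $\rho$ on $\mathcal X$, let $\rho_f$ be the probability law proportional to $f\rho$.

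### 2.2 Review of the SMC-FCS sweep

Let $q_j(x_j\mid x_{-j})$ be the fitted working densities, held fixed during an imputation step. Coordinate $j$ is updated in one of two ways.

- The *exact update* draws $x_j$ from the density proportional to $q_jf$. This is the rule of Bartlett et al. and of Algorithm 1 in Zhang and Li.
- The *Metropolis update* proposes $x_j'\sim q_j$ and accepts with probability $\min\{1,f(x')/f(x)\}$. This is the rule in Section 3.1 of Zhang and Li.

A sweep updates coordinates $1,\dots,d$ in turn. Denote its kernel by $P_f$ and its stationary law by $\nu_f$. For constant $f$, both rules give the *working chain*, with kernel $P$ and stationary law $\pi$. The working chain does not use the outcome.

The $q_j$ are *mutually compatible* if they are the full conditionals of one law on $\mathcal X$. This is a property of the fitted densities, not of the families they come from.

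**Definition.** A sampler is *compatible with the Cox model at $\beta$* if there are a law $\rho$ and a number $u_0>0$ such that its stationary law is $\rho_f$ for every $\Delta\in\{0,1\}$ and $u\in(0,u_0)$.

The law $\rho$ may be wrong, and it may depend on $\beta$ and on the observed covariates. It may not depend on the outcome.

## 3 Proposed Stopped Sweep

### 3.1 The sampler

Choose $\omega\in(0,1]$ and set $w(x)=\omega f(x)/\max_{\mathcal X}f$. One step of the *stopped sweep* runs as follows.

1. Perform one full sweep of the working chain.
2. Stop with probability $w(x)$, where $x$ is the new state. Otherwise keep $x$ and return to 1.

Write $Q_f$ for the resulting kernel. Unlike in SMC-FCS, a rejected draw is never undone. The outcome decides only when the working chain is read.

### 3.2 Substantive-model updates and pooling

Either sampler can serve as the inner sampler below. To isolate its effect, we use an unpenalized Cox fit and the usual normal draw of the coefficient.

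**Algorithm 1.** For each of $M$ independent chains, start at $\beta^{(0)}=0$, where $f$ is constant. For $\ell=1,2,\dots$:

1. Choose the working parameters $\alpha^{(\ell)}$, for example by a fit or a posterior draw.
2. For each subject, run $S_{\rm in}$ steps of the inner sampler at $(\beta^{(\ell-1)},\Lambda^{(\ell-1)})$.
3. Compute the partial likelihood estimator $\widehat\beta^{(\ell)}$ and its information matrix $\widehat I^{(\ell)}$ from the completed data.
4. Draw $\beta^{(\ell)}\sim\mathcal N(\widehat\beta^{(\ell)},(\widehat I^{(\ell)})^{-1})$, and let $\Lambda^{(\ell)}$ be the Breslow estimator at $\beta^{(\ell)}$.

After $\ell$ iterations, let $\bar\beta_M$ and $\widehat V_B$ be the sample mean and covariance of the $M$ estimates. Let $\widehat V_W$ be the average inverse information, and put $\widehat V_{\rm total}=\widehat V_W+(1+M^{-1})\widehat V_B$. With $z=\Phi^{-1}(0.975)$, the *limiting size* for a contrast $c\ne0$ is

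$$
\lim_{\ell\to\infty}\lim_{M\to\infty}\lim_{n\to\infty}
\mathbb P\Big\{|c^\top(\bar\beta_M-\beta^0)|>z\,(c^\top\widehat V_{\rm total}\,c)^{1/2}\Big\}.
$$

## 4 Theoretical Results

Theorems 1–3 concern one subject, allow any $d$, and use only the first two assumptions.

**Assumption 1.** Each $q_j$ is continuous and strictly positive on $\prod_k\mathcal S_k$.

**Assumption 2.** $|x^\top\beta|\le B$ on $\mathcal X$. We write $\kappa=\exp\{2B\max(1,ue^B)\}$.

**Assumption 3.** Subjects are independent and identically distributed, and $p$ is fixed. Follow-up ends at $\tau$, with $\mathbb P(Y_i=\tau)>0$, and $\Lambda_0$ is continuous on $[0,\tau]$.

**Assumption 4.** Given $(X_i,R_i)$, the times $T_i$ and $C_i$ are independent and $T_i$ follows the Cox model. Every covariate that can be missing has $\beta^0_j=0$.

**Assumption 5.** The densities $q_j(x_j\mid x_{-j};\alpha)$ and their first two $\alpha$-derivatives are jointly continuous. For some $\alpha^*$ and every fixed $\ell$, $\alpha^{(\ell)}=\alpha^*+O_p(n^{-1/2})$. Also $S_{\rm in}/\log n\to\infty$.

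Assumptions 1 and 2 parallel the boundedness conditions of Zhang and Li. Under them all our kernels satisfy Doeblin's condition and have unique stationary laws. Assumption 4 is the null hypothesis for the incomplete covariates. Fully observed covariates may have any effects, and missingness may depend on the covariates in any way. Assumption 5 does not require the working models to be correct.

**Theorem 1 (Characterization of compatibility).** *Consider SMC-FCS with either update. If the $q_j$ are mutually compatible, it is compatible with the Cox model at every $\beta$. Otherwise the set of $\beta$ at which it is compatible has Lebesgue measure zero.*

Mutual compatibility is automatic for $d=1$ and restrictive for $d\ge2$. It requires $\log q_j$ and $\log q_k$ to have the same mixed differences in $(x_j,x_k)$.

- Two normal regressions must have equal ratios of slope to residual variance. Ridge fitting can destroy this equality (Section 5).
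- A logistic slope must equal that ratio for the reverse normal regression.
- A proportional-odds model with a nonzero slope on a normally imputed covariate always fails, because its adjacent-category log odds are not affine.

Another acceptance rule would not help. Suppose the updates preserve the conditional law proportional to $q_jf$, and draw from $q_j$ when $\beta_j=0$. The proof shows that compatibility at all $\beta$ still forces mutual compatibility.

Define the *memory* $L$ of the working chain as the least positive integer with $\sup_{x,x'}\|P^L(x,\cdot)-P^L(x',\cdot)\|\le1/2$.

**Theorem 2 (Compatibility and mixing of the stopped sweep).** *For all working densities and all $\omega$, the stationary law of $Q_f$ is $\pi_f$. If $\omega=1/(4L)$, then*

$$
\|Q_f^S(x,\cdot)-\pi_f\|\le2^{-S}\qquad\text{for all }x\text{ and }S,
$$

*and each step uses at most $4\kappa L$ working sweeps in expectation.*

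Thus $O\{\kappa L\log(n/\delta)\}$ sweeps per subject impute the whole data set to accuracy $\delta$, with $\kappa$ and $L$ maximized over subjects. For SMC-FCS the dependence on $L$ is exponential.

**Theorem 3 (Distortion and mixing of SMC-FCS).** *The following hold for either update.*

*(a) For all working densities,*

$$
\|\nu_f-\pi\|\le1-\tfrac12\kappa^{-L},\qquad
\|P_f^{kL}(x,\cdot)-\nu_f\|\le(1-\tfrac12\kappa^{-L})^k .
$$

*(b) There is $c_0>0$ such that, for every large $N$, there is an example with $d=(N+1)^2$ binary covariates, main-effects logistic working models clipped to $[0.1,0.9]$, one nonzero Cox coefficient, $B=1$, $u<1$ and $L\le N+1$, in which*

$$
\min\{\|\nu_f-\pi\|,\|\nu_f-\pi_f\|\}\ge1-e^{-c_0N},
$$

$$
\sup_x\|P_f^S(x,\cdot)-\nu_f\|\ge\tfrac14\qquad\text{for all }S\le e^{c_0N}.
$$

For fixed working parameters, part (a) replaces the exponent in the bound of Zhang and Li, the total number of missing cells, by $L$. Part (b) shows that an exponent of order $L$ is necessary.

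The reason is that SMC-FCS applies the likelihood in every sweep. With mutually compatible regressions, the repeated factors cancel down to one. Without mutual compatibility, the other covariates can retain the effects of earlier sweeps, so the outcome is counted many times.

We turn to inference. At $\alpha^*$, let $\bar X_i$ and $V_i$ be the mean and covariance of the working law $\pi_i$ of subject $i$. Let $\nu_{i,h}$ be the stationary law of the inner sampler when $f$ is replaced by $e^{h^\top x}$. Define the *response matrix*

$$
G_i=\frac{\partial}{\partial h^\top}\int x\,\nu_{i,h}(dx)\Big|_{h=0}.
$$

For the stopped sweep, $\nu_{i,h}\propto e^{h^\top x}\pi_i$, so $G_i=V_i$. Put

$$
V=\mathbb E(\Delta_iV_i),\qquad G=\mathbb E(\Delta_iG_i),\qquad
H=\mathbb E[\Delta_i\{\bar X_i-\eta(Y_i)\}^{\otimes2}],
$$

where

$$
\eta(t)=\frac{\mathbb E\{\bar X_ie^{X_i^\top\beta^0}1(Y_i\ge t)\}}{\mathbb E\{e^{X_i^\top\beta^0}1(Y_i\ge t)\}}.
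$$

Finally, let $\Sigma=H+V$ and $F=\Sigma^{-1}G$.

**Theorem 4 (Limiting law and size).** *Suppose Assumptions 1 and 3–5 hold and $H$ is positive definite. Run Algorithm 1 with the stopped sweep or with exact-update SMC-FCS.*

*(a) Jointly over finitely many chains and iterations, $\widehat I^{(\ell)}/n\to\Sigma$ in probability and $\sqrt n(\widehat\beta^{(\ell)}-\beta^0)\to Z^{(\ell)}$ in distribution, where*

$$
Z^{(\ell)}=Fb^{(\ell-1)}+\Sigma^{-1}(\xi+\xi^{(\ell)}),\qquad
b^{(\ell)}=Z^{(\ell)}+\zeta^{(\ell)},\qquad b^{(0)}=0. \tag{1}
$$

*The variables $\xi\sim\mathcal N(0,H)$, $\xi^{(\ell)}\sim\mathcal N(0,V)$ and $\zeta^{(\ell)}\sim\mathcal N(0,\Sigma^{-1})$ are independent. Only $\xi$ is shared between chains.*

*(b) If $G=V$, the limiting size is $0.05$ for every contrast. This always holds for the stopped sweep.*

*(c) Suppose $c^\top F=\phi c^\top$ with $\phi\ge0$, and put $\gamma=c^\top\Sigma^{-1}V\Sigma^{-1}c/(c^\top\Sigma^{-1}c)$. The limiting size for $c$ is*

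$$
2\Phi\left(-z\sqrt{\frac{1+\gamma}{1-\gamma}\cdot\frac{|1-\phi|}{1+\phi}}\right). \tag{2}
$$

In (2), $\gamma$ is the fraction of missing information, and $\phi$ is the fraction of the current coefficient that the imputations feed back into the next fit. Bayes' rule forces $\phi=\gamma<1$. SMC-FCS does not. The test is anticonservative when $\gamma<\phi<1$ and has limiting size one when $\phi=1$.

When $\phi>1$, recursion (1) diverges geometrically. The same proof gives (1) with $\zeta^{(\ell)}=0$ if the coefficient draw is omitted, as in Zhang and Li. Hence local stability of the impute-and-refit iteration, which they assume for their penalized version, is not a consequence of the SMC-FCS construction.

## 5 Examples with Fitted Working Models

The working models in Theorem 3(b) were chosen freely. We now fit them to the data.

Let $p=2$ and $\beta^0=0$, with censoring independent of $(X_i,R_i)$. The two covariates are missing together, completely at random, with probability $r$. Working models are fitted on the observed rows, and normal draws are truncated to $[-K,K]$. Covariate 1 is visited first.

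**Theorem 5 (Failure of the pooled test).** *Run Algorithm 1 with exact-update SMC-FCS.*

*(a) Let $X_1$ be binary and $X_2$ continuous, with unpenalized logistic and normal linear working models. For every $r\in(0,1)$, there are a bounded covariate law, a level $K$ and a contrast with limiting size one.*

*(b) Let both covariates have normal linear working models fitted with a fixed ridge penalty $\lambda>0$. For every $r\in(0,1)$ and every $\lambda$, the conclusion of (a) holds.*

*(c) In the setting of (a) with $r<1/2$, the limiting size can be arbitrarily close to*

$$
2\Phi\left(-z\sqrt{\frac{(1+r)(1-2r)}{(1-r)(1+2r)}}\right), \tag{3}
$$

*while the mean and covariance of $\pi$ are arbitrarily close to those of $X_i$.*

*In all these examples, the stopped sweep with the same working models has limiting size $0.05$.*

Table 1 evaluates (3). The entries are limits, not simulation estimates.

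**Table 1.** Limiting size of a nominal 5% test in Theorem 5(c).

| Incomplete fraction $r$ | 0.10 | 0.20 | 0.30 | 0.40 | 0.45 | $\uparrow0.50$ |
|---|---|---|---|---|---|---|
| SMC-FCS | 0.08 | 0.12 | 0.18 | 0.32 | 0.47 | 1 |
| Stopped sweep | 0.05 | 0.05 | 0.05 | 0.05 | 0.05 | 0.05 |

The mechanism in (a) and (c) is simple. The imputed status rarely changes. A likelihood ratio $e^h$ multiplies the chance of switching it on by about $e^h$, and the chance of switching it off by about $e^{-h}$. Its stationary odds therefore change by about $e^{2h}$, whereas Bayes' rule requires $e^h$.

In (b) the penalty alone is responsible, since the two unpenalized normal fits are mutually compatible.

## 6 Discussion

Compatibility of each update does not pass to the stationary law. What is lost is a useful guarantee: by Theorem 4(b), applying Bayes' rule to the working law gives valid tests of no effect even when that law is wrong. The stopped sweep restores this guarantee without a joint covariate model. It does not remove the bias that a wrong covariate law can cause when incomplete covariates have nonzero effects.

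The examples are worst cases. For small $r$, Theorem 5(a) uses a working chain that overstates the prevalence of a rare status, and Theorem 5(b) uses nearly collinear covariates and a penalty that does not vanish. If the limiting working densities are mutually compatible, then $G=V$ and SMC-FCS has correct limiting size. Our results therefore do not contradict the conjecture of Bartlett et al. for correctly specified models. Nor do they contradict the inferential theorem of Zhang and Li, which assumes congeniality.

Two limitations remain. Theorems 4 and 5 have fixed $p$ and an unpenalized Cox fit, and we have not extended Theorem 4(b) to the debiased lasso. Also, the null set in Theorem 1 can contain sparse coefficients. Theorem 3(b) shows that sparsity gives no general protection, but we have not characterized compatibility for a prescribed support.

## 7 Appendix: Proofs

### Proof of Theorem 1

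Let $K_j^f$ be the update of coordinate $j$. If $q_j$ is the $j$th full conditional of a law $\rho$, then $K_j^f$ preserves $\rho_f$. This gives the first claim.

For the second, suppose compatibility holds on a set $\mathcal B$ that is not null. Coefficients of observed covariates only rescale $u$ and $f$, so we may take $x,\beta\in\mathbb R^d$. Take $\Delta=0$. As $u\downarrow0$, we have $f\to1$ and $P_f\to P$ uniformly. Hence $\rho P=\rho$, and so $\rho=\pi$. The law $\pi$ has a continuous positive density, because $P$ does.

We show by induction that $q_j$ is the $j$th conditional of $\pi$. Assume this for all earlier coordinates, and put $\mu=f\pi$ with $\beta\in\mathcal B$. The earlier updates preserve $\mu$, so

$$
\mu=\mu K_j^fK_{j+1}^f\cdots K_d^f .
$$

The later updates do not change $x_j$. Therefore $\mu K_j^f-\mu$ has zero $x_j$-marginal.

Write $x=(a,y)$ with $a=x_j$, and define

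$$
J(a,b,y)=\pi(b,y)q_j(a\mid y)-\pi(a,y)q_j(b\mid y).
$$

Subtracting outflow from inflow shows that $\mu K_j^f-\mu$ has density $\int J\,W\,db$ at $(a,y)$, where

$$
W=\frac{f(a,y)f(b,y)}{\int q_j(s\mid y)f(s,y)\,ds}
\qquad\text{or}\qquad
W=\min\{f(a,y),f(b,y)\}
$$

for the exact and Metropolis updates respectively. By continuity, $\iint JW\,db\,dy=0$ for every $a$ and all small $u$. Differentiating at $u=0$ gives

$$
\iint J(a,b,y)\,k(a,b,y;\beta_j)\,e^{y^\top\beta_{-j}}\,db\,dy=0,\qquad\beta\in\mathcal B. \tag{S.1}
$$

For the exact update, $k=e^{\beta_ja}+e^{\beta_jb}-\int q_j(s\mid y)e^{\beta_js}ds$. For the Metropolis update, $k=e^{\beta_j\max(a,b)}$ if $\beta_j>0$, and $k=e^{\beta_j\min(a,b)}$ if $\beta_j<0$.

Choose a sign of $\beta_j$ on which $\mathcal B$ is not null, and use the corresponding formula for $k$ on all of $\mathbb R^d$. The left side of (S.1) is then real analytic and vanishes on a set that is not null, so it vanishes identically.

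Now set $\beta_j=0$. In every case $k=1$, and we obtain

$$
\int\Big\{q_j(a\mid y)\int\pi(b,y)\,db-\pi(a,y)\Big\}e^{y^\top\beta_{-j}}\,dy=0
\qquad\text{for all }\beta_{-j}.
$$

By uniqueness of Laplace transforms and continuity, the expression in braces is zero. This completes the induction. ∎

### Proof of Theorem 2

Regard $w$ as a multiplication operator. Then

$$
Q_f=P\sum_{k\ge0}\{(1-w)P\}^kw,
$$

and the series converges because $\min w>0$. Since $\pi P=\pi$, we have $\pi wP=\pi\{I-(1-w)P\}$. The series therefore telescopes, giving $\pi wQ_f=\pi w$. Thus $\pi_f$ is stationary, and it is unique because $Q_f\ge Pw$. This argument holds for any continuous positive $f$.

Couple two working chains maximally over successive blocks of $L$ sweeps, and keep them together once they agree at the end of a block. The time at which this happens has mean at most $2L$. Use the same independent uniform variables for the stopping decisions of both chains. The outputs can differ only if one of the uniforms up to that time is at most $\omega$. This has probability at most $2L\omega=1/2$. Hence $Q_f$ contracts total variation by a factor $1/2$.

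As a function of $x^\top\beta\in[-B,B]$, $\log f$ has Lipschitz constant $\max(1,ue^B)$. So $w\ge\omega/\kappa$, and the mean number of sweeps per step is at most $\kappa/\omega=4\kappa L$. ∎

### Proof of Theorem 3

**Part (a).** Changing $x_j$ changes $\log f$ by at most

$$
\log\kappa_j:=\max(1,ue^B)\,|\beta_j|\operatorname{diam}\mathcal S_j .
$$

Either update therefore dominates $\kappa_j^{-1}$ times the working update. Since $\mathcal X$ is a product set, $\sum_{j\le d}|\beta_j|\operatorname{diam}\mathcal S_j\le2B$. Thus $P_f\ge\kappa^{-1}P$.

It follows that $P_f^L(x,\cdot)$ and $P_f^L(x',\cdot)$ share mass at least $\kappa^{-L}/2$, which gives the second bound. The first follows from $\nu_f\ge\kappa^{-L}\nu_fP^L$ and $\|\nu_fP^L-\pi\|\le1/2$.

**Part (b).** We store the history of one covariate in redundant blocks, in the manner of von Neumann (1956). Code all covariates as $\pm1$. There is one covariate $x_0$ with Cox coefficient $1$. There are also $N+2$ blocks $A_1,\dots,A_N,C,D$, each of $N$ covariates with coefficient zero.

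Take $\Delta=0$ and $u=\log3/(2\sinh1)$, so that $f$ at $x_0=1$ is one third of $f$ at $x_0=-1$. The working model for $x_0$ gives probability $3/4$ to $+1$ regardless of the other covariates.

Write bars for block means, and let $\bar A=N^{-1}\sum_l\bar A_l$. Assign each block a linear input $s$:

| Block | $A_1$ | $A_l$, $l\ge2$ | $C$ | $D$ |
|---|---|---|---|---|
| Input $s$ | $x_0$ | $\bar A_{l-1}$ | $\bar D+5\bar A$ | $\bar C$ |

A covariate with input $s$ equals $+1$ with probability $\operatorname{expit}(4s\log9)$, clipped to $[0.1,0.9]$. The probability is exactly $0.9$ or $0.1$ when $|s|\ge1/4$. The visiting order is $A_N,\dots,A_1,x_0,C,D$.

Generate each block covariate by comparing its probability with its own uniform variable. Call a sweep *regular* if, in every block, the fractions of uniforms below $0.1$ and below $0.9$ are within $0.005$ of those values. In a regular sweep, a block with $|s|\ge1/4$ has mean within $0.01$ of $0.8\operatorname{sign}(s)$. Below, "with high probability" means outside an event of probability $e^{-c_1N}$, for some absolute $c_1>0$ and all large $N$. By Hoeffding's inequality, $N$ consecutive sweeps are regular with high probability.

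If sweeps $t-N+1,\dots,t$ are regular, induction along the blocks shows that $\bar A_l^{(t)}$ is within $0.01$ of $0.8\,x_0^{(t-l)}$. Consequently

$$
\Big|\bar A^{(t)}-\frac{0.8}{N}\sum_{l=1}^Nx_0^{(t-l)}\Big|\le0.01. \tag{S.2}
$$

*The working chain.* Here the $x_0^{(t)}$, $t\ge1$, are independent with mean $1/2$. By (S.2), for each $t\ge N+1$ we have $\bar A^{(t)}\ge0.35$ with high probability. The input of $C$ is then at least $0.75$, whatever $D$ is.

Run two copies with the same uniforms. They agree on $x_0$ from sweep 1, and on $A_l$ from sweep $l+1$. With high probability they also agree on $C$ and $D$ at sweep $N+1$. Hence $L\le N+1$. Moreover, $\bar A\ge0.35$ with high probability under $\pi$, and also under $\pi_f$ because $\pi_f\le3\pi$.

*The SMC-FCS chain.* Under the exact update, the $x_0^{(t)}$ are independent fair signs. Under the Metropolis update, they form a symmetric chain with flip probability $1/4$, so that $x_0^{(t)}-x_0^{(t-1)}/2$ is a bounded martingale difference. In both cases Azuma's inequality shows that an average of $N$ consecutive values lies in $[-0.05,0.05]$ with high probability. By (S.2), $|\bar A|\le0.05$ with high probability under $\nu_f$. This proves the first inequality.

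The process $(x_0,A_1,\dots,A_N)$ evolves autonomously. Start it in stationarity, with either $D\equiv1$ or $D\equiv-1$. If $|\bar D|\ge0.79$ and $|\bar A|\le0.05$, the input of $C$ has the sign of $\bar D$ and modulus at least $0.54$. A regular sweep then preserves both the sign of $\bar D$ and the bound $|\bar D|\ge0.79$.

By a union bound, the sign survives $S$ sweeps with probability at least $1-2Se^{-c_1N}$. For $c_0$ small enough and $S\le e^{c_0N}$, the two initial laws thus lead to laws at distance at least $1/2$. One of them is at distance at least $1/4$ from $\nu_f$, and by convexity so is $P_f^S(x,\cdot)$ for some $x$. ∎

### Proof of Theorem 4

Let $(\beta,\Lambda,\alpha)$ be the parameters used in one imputation step, and put

$$
\delta_n=|\beta-\beta^0|+\sup_{t\le\tau}|\Lambda(t)-\Lambda_0(t)|+|\alpha-\alpha^*|.
$$

We argue by induction, with hypothesis $\delta_n=O_p(n^{-1/2})$. By Assumption 4, every completion $x$ of subject $i$ satisfies $x^\top\beta^0=X_i^\top\beta^0$. So $f$ is constant both at $\beta=0$ and at $\beta=\beta^0$, and the first step may be treated as starting from $(\beta^0,\Lambda_0)$.

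**Step 1: expansion of the imputation law.** Near the limiting parameters, Doeblin's condition holds uniformly over subjects. Since $S_{\rm in}/\log n\to\infty$, we may replace the imputations $\widetilde X_i$ by conditionally independent stationary draws, at a total variation cost $o(1)$.

If $\mathsf P$ is a Doeblin kernel and $\rho$ is a fixed law, the stationary law is $\rho(I-\mathsf P+1\otimes\rho)^{-1}$. The norm of the inverse is bounded in terms of the Doeblin constant. Hence $\nu_{i,h}$ is twice differentiable in $(h,\alpha)$ in total variation, with locally uniformly bounded derivatives. Also, a uniform change of size $\epsilon$ in $\log f$ changes the stationary law by $O(\epsilon)$.

Let $\varepsilon_i=\Delta_i-\Lambda_0(Y_i)e^{X_i^\top\beta^0}$ be the martingale residual. Uniformly over completions,

$$
\log f(x)=\text{const}+\varepsilon_i\,x^\top(\beta-\beta^0)+O(\delta_n^2).
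$$

Write $\mathbb E^*$ for expectation given the data, $\alpha$ and all earlier draws. The conditional law of $\widetilde X_i$ is within $O(\delta_n)$ of $\pi_i$, and

$$
\mathbb E^*\widetilde X_i=\bar X_i+\varepsilon_iG_i(\beta-\beta^0)+D_i(\alpha-\alpha^*)+O(\delta_n^2). \tag{S.3}
$$

Here $\bar X_i$, $G_i$ and $D_i$ are bounded functions of $(X_i,R_i)$.

**Step 2: the score.** Let $\widehat\Lambda$ be the Breslow estimator at $\beta^0$, and set $\widehat\varepsilon_i=\Delta_i-\widehat\Lambda(Y_i)e^{X_i^\top\beta^0}$. Neither depends on the imputations. The completed-data score at $\beta^0$ is exactly $U_n=\sum_i\widehat\varepsilon_i\widetilde X_i$.

We use two facts about a correctly specified Cox model with bounded covariates under Assumption 3 (Andersen and Gill, 1982). The Breslow estimator at the true coefficient has uniform error $O_p(n^{-1/2})$. The score at the true coefficient, divided by $\sqrt n$, is asymptotically centred normal with covariance equal to the information matrix.

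The Cox model is correct with covariates $\bar X_i$ and coefficient $\beta^0$. It remains correct when the entries of $D_i$ are added with zero coefficients. Therefore

$$
\xi_n:=n^{-1/2}\sum_i\widehat\varepsilon_i\bar X_i\to\mathcal N(0,H),\qquad
n^{-1/2}\sum_i\widehat\varepsilon_iD_i=O_p(1).
$$

Since $\mathbb E(\varepsilon_i^2\mid X_i,R_i)=\mathbb E(\Delta_i\mid X_i,R_i)$, we also have $n^{-1}\sum_i\widehat\varepsilon_i\varepsilon_iG_i\to G$ and $n^{-1}\sum_i\widehat\varepsilon_i^{\,2}V_i\to V$ in probability. By (S.3),

$$
n^{-1/2}U_n=\xi_n+G\sqrt n(\beta-\beta^0)
+n^{-1/2}\sum_i\widehat\varepsilon_i(\widetilde X_i-\mathbb E^*\widetilde X_i)+o_p(1). \tag{S.4}
$$

The terms of the last sum are conditionally independent, and bounded with probability tending to one. Its conditional characteristic function thus converges in probability to that of $\mathcal N(0,V)$. In particular, its limit is independent of everything generated earlier.

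**Step 3: the information.** Consider the processes

$$
n^{-1}\sum_i1(Y_i\ge t)e^{X_i^\top\beta^0}\widetilde X_i,\qquad
n^{-1}\sum_i1(Y_i\ge t)e^{X_i^\top\beta^0}\widetilde X_i^{\otimes2}.
$$

Order the subjects by $Y_i$ and apply Kolmogorov's maximal inequality conditionally. Together with Step 1, this lets us replace $\widetilde X_i$ by $\bar X_i$, and $\widetilde X_i^{\otimes2}$ by $\bar X_i^{\otimes2}+V_i$, with error $o_p(1)$ uniformly in $t$. By the uniform law of large numbers, the information at $\beta^0$ divided by $n$ converges to

$$
H+\int_0^\tau\mathbb E\{1(Y_i\ge t)e^{X_i^\top\beta^0}V_i\}\,d\Lambda_0(t)=H+V=\Sigma .
$$

The log partial likelihood is concave, with third derivatives $O(n)$. So its maximizer exists with probability tending to one, and

$$
\sqrt n(\widehat\beta-\beta^0)=\Sigma^{-1}n^{-1/2}U_n+o_p(1),\qquad \widehat I/n\to\Sigma .
$$

The coefficient draw adds an independent $\mathcal N(0,\Sigma^{-1})$ term in the limit. With probability tending to one, the Breslow estimator is Lipschitz in the coefficient near $\beta^0$, uniformly in $t$. The next step therefore also has $\delta_n=O_p(n^{-1/2})$. Together with (S.4), this proves (a).

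**Step 4: pooling.** Given $\xi$, the limiting chains are independent. As $M\to\infty$, their mean tends to $S_\ell\Sigma^{-1}\xi$, where $S_\ell=\sum_{k<\ell}F^k$. This vector has covariance

$$
\Gamma_\ell=S_\ell\Sigma^{-1}H\Sigma^{-1}S_\ell^\top .
$$

The limit of $n\widehat V_{\rm total}$ is

$$
\Omega_\ell=\Sigma^{-1}+\operatorname{Var}(Z^{(\ell)}\mid\xi)
=\sum_{k<\ell}F^k\Sigma^{-1}(\Sigma+V)\Sigma^{-1}(F^k)^\top .
$$

The rejection probability therefore tends to $2\Phi\{-z(c^\top\Omega_\ell c/c^\top\Gamma_\ell c)^{1/2}\}$.

If $G=V$, change coordinates so that $\Sigma=I$. Then $F=V=I-H$ is symmetric with eigenvalues in $[0,1)$. Thus $\Gamma_\ell\to H^{-1}$ and $\Omega_\ell\to(I+V)(I-V^2)^{-1}=H^{-1}$. This proves (b).

In case (c),

$$
\frac{c^\top\Omega_\ell c}{c^\top\Gamma_\ell c}
=\frac{1+\gamma}{1-\gamma}\cdot\frac{\sum_{k<\ell}\phi^{2k}}{(\sum_{k<\ell}\phi^k)^2}
\longrightarrow\frac{1+\gamma}{1-\gamma}\cdot\frac{|1-\phi|}{1+\phi}. \qquad ∎
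$$

### Proof of Theorem 5

Let $V_*$ and $G_*$ be the values of $V_i$ and $G_i$ for an incomplete subject. Drop the common factor $\mathbb P(\Delta_i=1)$. Then $V=rV_*$, $G=rG_*$, and $\Sigma$ is the covariance of the mixture $(1-r)\operatorname{Law}(X_i)+r\pi$. Also $H\succeq(1-r)\operatorname{Var}(X_i)\succ0$.

The fits below are least squares, ridge or correctly specified logistic fits to bounded data, so they converge at rate $n^{-1/2}$. We first compute with $K=\infty$ and restore truncation in Step 3.

**Step 1: logistic and normal working models.** Let $X_1\in\{0,1\}$ have mean $\mu_0$. Write the limiting fits as

$$
q_1(1\mid x_2)=\sigma(x_2)=\operatorname{expit}(a_0+a_1x_2),\qquad
q_2(\cdot\mid x_1)=\mathcal N(m_{x_1},v),
$$

where $m_k=\mathbb E(X_2\mid X_1=k)$. Let $\mathbb E_k$ denote expectation under $\mathcal N(m_k,v)$.

The imputed $X_1$ is a two-state chain. Its stationary mean $\mu$ satisfies $\mu/(1-\mu)=\mathbb E_0\sigma/\mathbb E_1(1-\sigma)$. The factor $e^{hx_1}$ adds $h$ to $a_0$, so the derivative of $\operatorname{logit}\mu$ at $h=0$ is

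$$
\varrho=2-\frac{\mathbb E_0\sigma^2}{\mathbb E_0\sigma}-\frac{\mathbb E_1(1-\sigma)^2}{\mathbb E_1(1-\sigma)} .
$$

Use the affine coordinates $(X_1,X_2-m_{X_1})$, which change $F$ by a similarity. Since $X_2$ is updated last, the second coordinate has stationary mean $vh_2$ under a tilt $h$. With $\bar\mu=(1-r)\mu_0+r\mu$, we get

$$
\Sigma=\begin{pmatrix}\bar\mu(1-\bar\mu)&0\\0&v\end{pmatrix},\quad
V_*=\begin{pmatrix}\mu(1-\mu)&0\\0&v\end{pmatrix},\quad
G_*=\begin{pmatrix}\varrho\mu(1-\mu)&*\\0&v\end{pmatrix}.
$$

The eigenvalues of $F$ are therefore $r$ and

$$
\phi=r\varrho\,\frac{\mu(1-\mu)}{\bar\mu(1-\bar\mu)} .
$$

Now let $X_2=U+\theta E$, where $U$ is uniform on $[-1,1]$ and $E$ is an independent Bernoulli$(\epsilon)$ variable. Let $\mathbb P(X_1=1\mid X_2)=\operatorname{expit}(X_2-t)$. We use two choices:

$$
\text{(i)}\ \ \theta=2t,\ \epsilon=\tfrac12;\qquad
\text{(ii)}\ \ \theta=\tfrac32t,\ \epsilon=e^{-3t/4}.
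$$

In both, $\mathbb P(E\ne k\mid X_1=k)=O(e^{-t/4})$ for $k=0,1$, and the conditional law of $U$ given $X_1$ tends to the uniform law as $t\to\infty$. Hence $m_0\to0$, $m_1-\theta\to0$ and $v\to1/3$. By dominated convergence,

$$
\mathbb E_0\sigma\sim e^{1/6-t},\qquad \mathbb E_1(1-\sigma)\sim e^{1/6+t-\theta},
$$

while $\mathbb E_0\sigma^2=O(e^{-2t})$ and $\mathbb E_1(1-\sigma)^2=O(e^{2t-2\theta})$. So $\varrho\to2$ in both cases.

In (i), symmetry gives $\mu=\mu_0=1/2$. Then $\pi$ has the true mean and covariance, and $V=r\Sigma$. Thus $\gamma=r$ for every contrast and $\phi=r\varrho\to2r$. Substituting these values in (2) gives (3).

In (ii), $\mu\sim e^{-t/2}$ and $\mu_0\sim e^{-3t/4}$, so $\bar\mu\sim r\mu$ and $\phi\to2$. Fix $t$ with $\phi>1$, so that $\det(I-F)<0$. Replace the true logistic probability by $\operatorname{expit}\{s(X_2-t)\}$, $s\in[0,1]$. At $s=0$ we have $\varrho=1$ and $\mu=\mu_0$, so $\phi=r$ and $\det(I-F)>0$. The determinant therefore changes sign along this path.

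**Step 2: ridge working models.** By rescaling the covariates, assume $\lambda=1$. For $s\in[0,2)$, take uniformly bounded centred covariates with covariance

$$
\Sigma_0=\begin{pmatrix}4&s\\s&1\end{pmatrix}.
$$

As in Zhang and Li, the penalty is added to the predictor covariance, and the error variance is estimated from the ridge residuals. The limiting fits are $q_1=\mathcal N(ax_2,v_1)$ and $q_2=\mathcal N(bx_1,v_2)$, with

$$
a=\frac s2,\qquad b=\frac s5,\qquad v_1=4-\frac{3s^2}4,\qquad v_2=1-\frac{6s^2}{25}.
$$

A tilt $h$ adds $v_jh_j$ to the $j$th conditional mean. Solving for the stationary mean and covariance gives

$$
G_*=\frac1{1-ab}\begin{pmatrix}v_1&av_2\\bv_1&v_2\end{pmatrix},\qquad
V_*=\frac{v_1+a^2v_2}{1-a^2b^2}\begin{pmatrix}1&b\\b&b^2\end{pmatrix}+\begin{pmatrix}0&0\\0&v_2\end{pmatrix}.
$$

Their difference has rank at most one:

$$
G_*-V_*=\frac{bv_1-av_2}{1-a^2b^2}\binom1b(a,-1)=\frac{3s}{10+s^2}\binom1b(a,-1).
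$$

Since $\Sigma-G=(1-r)\Sigma_0-r(G_*-V_*)$, the matrix determinant lemma shows that $\det(I-F)$ has the sign of

$$
1-\frac r{1-r}\cdot\frac{3s^2(7-s^2)}{10(10+s^2)(4-s^2)} .
$$

This is positive at $s=0$ and negative near $s=2$.

**Step 3: truncation.** We claim that $\Sigma$, $V_*$ and $G_*$ converge to the values above as $K\to\infty$. In Step 1 they are smooth functions of one-dimensional truncated normal integrals, so dominated convergence suffices.

For Step 2, let $\psi_K(m,U)$ be the $U$-quantile of $\mathcal N(m,v)$ truncated to $[-K,K]$. It increases with $m$. The difference $\psi_K-m$ decreases with $m$, being a quantile of $\mathcal N(0,v)$ truncated to $[-K-m,K-m]$. Hence

$$
0\le\partial_m\psi_K\le1,\qquad |\psi_K(m,U)|\le|m|+\sqrt v\,|\Phi^{-1}(U)|.
$$

As $K\to\infty$, we have $\psi_K\to m+\sqrt v\,\Phi^{-1}(U)$ and $\partial_m\psi_K\to1$, locally uniformly in $m$.

Construct the stationary state by iterating these quantile maps from the infinite past, with the same uniforms for all $K$ and $h$. Each sweep contracts differences in $x_2$ by $ab<0.4$. The state is therefore dominated by a square-integrable geometric series, and its $h$-derivative by a deterministic one, uniformly in $K$. Dominated convergence proves the claim.

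For large $K$, the determinant $\det(I-F)$ thus keeps its opposite signs at the two ends of each path. For fixed $K$ it is continuous along the path, by Step 1 of the previous proof, so it vanishes somewhere. At that point $F$ has a real left eigenvector with eigenvalue one, and (2) gives limiting size one. This proves (a) and (b).

For (c), the eigenvalues $r$ and $r\varrho$ in choice (i) are distinct for large $t$, so they remain real and positive for large $K$. Letting $K\to\infty$ and then $t\to\infty$ in (2) gives (3). The statement about the stopped sweep is Theorem 4(b). ∎
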